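# The Expressive Power of the Future and Globally Operators in Probabilistic CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate the expressive power of PCTL(**F**,**G**), the fragment of probabilistic computation-tree logic whose only temporal operators are the unbounded future and globally. We show that two equally labelled states of a countable Markov chain satisfy the same formulae exactly when they are weakly bisimilar after each region in which all reachable labels recur almost surely is reduced to its set of labels. Given a bound on the expected number of label changes, every next-free PCTL\* formula can be translated into the fragment, up to an arbitrarily small relaxation of its probability bounds. Without such a bound, we determine exactly which path properties have probabilities that the fragment can approximate.

## 1 Introduction

Probabilistic CTL (PCTL) [17] specifies Markov chains by bounding the probabilities of path formulae built from the operators **X** ("next") and **U** ("until"). The richer logic PCTL\* [1] admits arbitrary linear-time path formulae. The simplest unbounded operators are **F** ("future") and **G** ("globally"). For example, $\mathbf G_{=1}(\neg\mathit{request}\vee\mathbf F_{\ge 0.9}\,\mathit{grant})$ says that every request has at least a 90% chance of being granted. We write PCTL(**F**,**G**) for the fragment with these two operators only.

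Křetínský and Rotar [18] decided satisfiability for several parts of this fragment. They obtain small models by skipping intermediate states and by rearranging bottom strongly connected components into circles. Both operations use the fact that **F** and **G** ask which states a run visits, but not in which order. They also found a formula that resists these operations, and they left until and release for future work. Chodil and Kučera [9] later proved satisfiability undecidable for the whole of PCTL(**F**,**G**).

In this paper, we study the question behind this line of work: *how much is lost by restricting PCTL to **F** and **G**?* We ask which states the fragment can tell apart, which formulae can be translated into it, and which path properties it can measure. It turns out that nested reachability probabilities recover the order of events, except where the labels change over and over.

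Three earlier results are closest to ours. Firstly, next-free PCTL characterises weak bisimilarity [3]; see also [13]. This relies on until-formulae, which measure directly how a run leaves a set of states. Secondly, weak and branching bisimilarity coincide on finite fully probabilistic systems [2]. There the order of silent steps is recovered from reachability probabilities, but the order of visible steps is observed. Thirdly, in potential theory a transient Markov process is determined, up to a time change, by its hitting probabilities [16]; see also [5]. That result compares processes on one state space whose subsets are available as targets. We see only finitely many labels, and each target must be defined by a finite formula.

**Our contribution** is as follows. All results concern finite or countably infinite chains, with no bound on branching.

- We show that the value of an optimal stopping problem can be approximated in PCTL(**F**,**G**), uniformly over all chains, whenever its $[0,1]$-valued reward can. This is our main tool.
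- We characterise the logical equivalence of PCTL(**F**,**G**). It is equality of labels together with weak bisimilarity in a *collapsed* chain, where each region in which all reachable labels recur almost surely is reduced to its label set. If each such region has one label, **F** and **G** distinguish as much as next-free PCTL\*. For finite chains with rational probabilities, equivalence and minimisation take polynomial time.
- We eliminate until, release and linear-time nesting. For each next-free PCTL\* formula $\phi$, each $\varepsilon>0$ and each $H$, some PCTL(**F**,**G**) formula lies between $\phi$ and its $\varepsilon$-relaxation at all states with at most $H$ expected label changes. No new atomic propositions are used.
- We prove that the probability of a path property can be approximated over *all* chains if and only if the property is a Boolean combination of conditions on the first letter, on stutter-free subwords, and on the letters that recur.

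Examples show that neither the error $\varepsilon$ nor the dependence on $H$ can be removed. We do not settle the satisfiability questions of [18], and we do not bound the size of the translated formulae. The two longer proofs are sketched in the text and given in full in the Appendix.

### 1.1 Further related work

In the non-probabilistic setting, next-free CTL and CTL\* characterise stuttering equivalence [7]. Logical characterisations of strong probabilistic bisimilarity go back to [19, 12]. Reading a branching-time formula on single paths, as we do in Section 3.4, is an idea of [10]. That section also uses Simon's theorem on piecewise testable languages [21, 20].

Satisfiability of qualitative PCTL is EXPTIME-complete [6]. The methods of [18] were extended in [8] to models whose non-bottom components are simple loops. The undecidability proof of [9] removes until from the particular formulae of its reduction.

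The idea behind our main tool comes from stochastic control. Excessive functions and values of stopping problems can be represented as expected running maxima of an index [4, 14, 15]. Our construction is a discretised form of this representation, and it resembles the largest-index-first computation of Gittins indices [22]. What we add is that the level sets can be defined by nested **F**-formulae that do not depend on the chain. Expected maxima and optimal stopping also occur as the two different semantics of "eventually" in [11].

## 2 Preliminaries

Let $\mathcal A$ be a finite nonempty set of atomic propositions, and let $\Sigma=2^{\mathcal A}$ be the set of *labels*.

### 2.1 Markov chains

**Definition 1 (Markov chain).** A *Markov chain* $M=(S,P,L)$ consists of a countable set $S$ of states, a stochastic matrix $P:S\times S\to[0,1]$, and a labelling $L:S\to\Sigma$.

States of different chains are compared in the disjoint union. We write $X_0X_1\cdots$ for the run, and $\mathbb P_s,\mathbb E_s$ for probability and expectation when $X_0=s$. A bottom strongly connected component is called a BSCC. For $U\subseteq S$, let
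$$T_U=\inf\{t\ge0\mid X_t\in U\},\qquad h_U(s)=\mathbb P_s(T_U<\infty).$$
For a stopping time $T$, we set $f(X_T)=0$ on runs with $T=\infty$.

A function $f:S\to[0,\infty]$ is *excessive* if $f(s)\ge\sum_tP(s,t)f(t)$ for all $s$. Every $h_U$ is excessive. We use the following standard consequences of optional stopping, Doob's inequalities and Lévy's zero-one law; see, e.g., [23].

**Lemma 1.** *Let $f$ be excessive and $U\subseteq S$.*

1. *If $T\le T'$ are stopping times, then $\mathbb E_sf(X_{T'})\le\mathbb E_sf(X_T)\le f(s)$.*
2. *$\mathbb P_s(\sup_tf(X_t)>c)\le f(s)/c$ for all $c>0$.*
3. *If $f\le1$, the expected number of up- and downcrossings of an interval of length $\delta$ by $f(X_t)$ is at most $1+2/\delta$.*
4. *Almost surely, $h_U(X_t)$ tends to $1$ if the run visits $U$ infinitely often, and to $0$ otherwise.*

**Definition 2 (Weak bisimilarity).** An equivalence on $S$ is a *weak bisimulation* if related states have equal labels and, for all distinct classes $C,D$, the *exit probability*
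$$\mathbb P_s\big(T_{S\setminus C}<\infty\text{ and }X_{T_{S\setminus C}}\in D\big)$$
is the same for all $s\in C$. We write $s\approx t$ if some weak bisimulation relates $s$ and $t$.

On finite chains this is the usual notion, and it can be computed in polynomial time [2, 3]. By the strong Markov property, the sequence of classes along a run, with consecutive repetitions deleted, has a law that depends only on the initial class.

### 2.2 Probabilistic computation tree logic

**Definition 3 (PCTL(F,G)).** *Formulae* are given by
$$\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathbf F_{\rhd q}\Phi\mid\mathbf G_{\rhd q}\Phi,$$
where $a\in\mathcal A$, ${\rhd}\in\{\ge,>\}$ and $q\in[0,1]\cap\mathbb Q$. A state satisfies $\mathbf F_{\rhd q}\psi$ if the probability of visiting a $\psi$-state is $\rhd\, q$. It satisfies $\mathbf G_{\rhd q}\psi$ if the probability of visiting only $\psi$-states is $\rhd\, q$.

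Unless stated otherwise, "formula" means a formula of this logic. Since $\neg\mathbf F_{\ge q}\psi$ is equivalent to $\mathbf G_{>1-q}\neg\psi$, and similarly in the other cases, we use negation freely. We identify a formula with the set of states satisfying it, which gives meaning to $T_\psi$, $h_\psi$ and the indicator $\mathbf 1_\psi$. A label is identified with the corresponding conjunction of literals. We write $s\equiv t$ if $s$ and $t$ satisfy the same formulae.

*Next-free PCTL\** formulae are built from literals by $\wedge$, $\vee$ and $\mathbf P_{\rhd q}\Psi$. Here $\Psi$ is a path formula built from state formulae by $\wedge$, $\vee$, until and release. Such a $\Psi$ is monotone in its state subformulae and invariant under stuttering. Hence weakly bisimilar states satisfy the same next-free PCTL\* formulae. The *$\varepsilon$-relaxation* $\phi^{-\varepsilon}$ of $\phi$ replaces every bound $\rhd\, q$ by $\ge\max(0,q-\varepsilon)$.

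**Definition 4 (Approximability).** A *state function* assigns a real number to every state of every Markov chain. It is *simple* if it is a finite linear combination of indicators of formulae. It is *approximable* if it is a limit of simple functions, uniformly over all chains and all states.

**Lemma 2.**

1. *Approximable functions are closed under uniform limits and under continuous functions of finitely many arguments.*
2. *The function $h_\psi$ is approximable for every formula $\psi$.*
3. *If $f$ is approximable and $p<q$, there is a formula $\chi$ such that $f\ge q\Rightarrow\chi\Rightarrow f>p$ at all states.*
4. *If $f$ is approximable and $s\equiv t$, then $f(s)=f(t)$.*

*Proof.* A simple function takes finitely many values, each on a set defined by a formula. So any function of finitely many simple functions is simple, and (1) follows by uniform continuity on bounded sets. For (2), use $\frac1n\sum_{i=1}^n\mathbf 1_{\mathbf F_{\ge i/n}\psi}$. For (3), take a simple $f'$ with $|f-f'|<(q-p)/2$ and let $\chi$ define $\{f'\ge(p+q)/2\}$. Item (4) holds for simple functions and passes to limits. ∎

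## 3 Results

Table 1 summarises the results. The last three all rest on the first.

| Question | Setting | Answer | Section |
|---|---|---|---|
| Optimal stopping with approximable reward | all chains | the value is approximable | 3.1 |
| Logical equivalence | all chains | equal labels and weakly bisimilar collapses | 3.2 |
| Next-free PCTL\* | at most $H$ expected label changes | translatable up to $\varepsilon$ | 3.3 |
| Probability of a path property | all chains | approximable iff piecewise testable up to stuttering | 3.4 |

*Table 1. The expressive power of PCTL(**F**,**G**).*

### 3.1 Optimal stopping in PCTL(F,G)

This section treats a player who may stop the run at any time and then receives a reward depending on the current state.

**Definition 5.** For a state function $g$ with values in $[0,1]$, let $\mathrm{opt}(g)(s)=\sup_T\mathbb E_sg(X_T)$, where $T$ ranges over stopping times.

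**Theorem 1.** *If $g$ is approximable with values in $[0,1]$, then so is $\mathrm{opt}(g)$. Moreover, for every $\varepsilon>0$ there is a formula $\psi$ such that $T_\psi$ is $\varepsilon$-optimal from every state of every chain.*

The obvious attempt is to average $h_U$ over the level sets $U$ of $g$. This gives $\mathbb E_s\sup_tg(X_t)$, the reward of a player who knows the future, which is too large in general. We therefore choose the sets adaptively. We lower the constant function $1$ in small steps and freeze it wherever it touches $g$.

*Proof.* Fix $n\ge1$ and $\eta=1/n$. Put $v_0=1$ and $\psi_0=\mathit{false}$. For $k=1,\dots,n$, apply Lemma 2(3) to $g-v_{k-1}$ to obtain a formula $\chi_k$ with
$$v_{k-1}\le g\ \Rightarrow\ \chi_k\ \Rightarrow\ v_{k-1}<g+\eta,$$
and define
$$\psi_k=\psi_{k-1}\vee\chi_k,\qquad v_k=v_{k-1}-\eta\,(1-h_{\psi_k}).$$
Each $v_k$ is approximable, the sequence is nonincreasing, and $v_n=\eta\sum_{k=1}^nh_{\psi_k}$.

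First, $v_k\ge g-\eta$ everywhere, by induction on $k$. At a state satisfying $\psi_k$ we have $v_k=v_{k-1}$. At any other state $v_{k-1}>g$, and the decrease is at most $\eta$. So $v_n+\eta$ is an excessive function above $g$, and Lemma 1(1) gives $\mathrm{opt}(g)\le v_n+\eta$.

Second, $v_n<g+\eta$ on $\psi_n$, because some $\chi_k$ holds there. Let $T=T_{\psi_n}$. Every $\psi_k$ implies $\psi_n$, so $h_{\psi_k}(s)=\mathbb E_sh_{\psi_k}(X_T)$. Summing over $k$ yields
$$v_n(s)=\mathbb E_sv_n(X_T)\le\mathbb E_sg(X_T)+\eta\le\mathrm{opt}(g)(s)+\eta.$$
Hence $|v_n-\mathrm{opt}(g)|\le\eta$, and $T$ is $2\eta$-optimal. ∎

The theorem gives access to the *first* visit to a set.

**Lemma 3.** *If $f$ is excessive with values in $[0,1]$ and $\phi$ is a formula, then $\mathrm{opt}(\mathbf 1_\phi f)(s)=\mathbb E_sf(X_{T_\phi})$.*

*Proof.* Given $T$, let $T'=T$ if $T<\infty$ and $X_T\models\phi$, and let $T'=\infty$ otherwise. Then $T'\ge T_\phi$, so $\mathbb E_s(\mathbf 1_\phi f)(X_T)=\mathbb E_sf(X_{T'})\le\mathbb E_sf(X_{T_\phi})$. Equality holds for $T=T_\phi$. ∎

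A *pattern* is a finite sequence $\phi_1\cdots\phi_k$ of formulae. It *occurs* on a run if there are times $t_1\le\dots\le t_k$ with $X_{t_i}\models\phi_i$. A *basic event* says that finitely many given patterns occur and that finitely many given formulae each hold infinitely often.

**Lemma 4.** *The probability of a basic event is excessive and approximable. The probability of a Boolean combination of basic events is an integer linear combination of such functions, and hence approximable.*

*Proof.* Let $E$ be basic and $p(s)=\mathbb P_s(E)$. If a suffix of a run is in $E$, so is the run. Thus $p$ is excessive. We prove approximability by induction on the total length of the patterns.

Suppose all patterns are empty, so $E$ says that $\theta_1,\dots,\theta_m$ hold infinitely often. For rational $\varepsilon\in(0,1)$, put $\vartheta=\bigwedge_j\mathbf F_{\ge1/2}\theta_j$ and $\rho=\mathbf G_{\ge1-\varepsilon}\vartheta$. By Lemma 1(4), almost every run that stays in $\vartheta$ belongs to $E$. Hence $p\ge(1-\varepsilon)h_\rho$. Conversely, almost every run in $E$ eventually stays in $\vartheta$. On almost every such run $h_{\neg\vartheta}(X_t)\to0$, so the run visits $\rho$. Hence $p\le h_\rho$, and $|p-h_\rho|\le\varepsilon$.

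Otherwise, let $\alpha_1,\dots,\alpha_m$ be the first formulae of the nonempty patterns, and let $\phi=\bigvee_i\alpha_i$. Let $p_i$ be the probability of the event obtained by deleting $\alpha_i$ from the $i$-th of these patterns. On $\alpha_i$ we have $p=p_i$. So $\mathbf 1_\phi p=\max_i\mathbf 1_{\alpha_i}p_i$ is approximable by induction. A run is in $E$ iff it visits $\phi$ and its suffix from $T_\phi$ is in $E$. By Lemma 3,
$$p(s)=\mathbb E_sp(X_{T_\phi})=\mathrm{opt}(\mathbf 1_\phi p)(s),$$
which is approximable by Theorem 1.

Basic events are closed under intersection, so the last claim follows by inclusion and exclusion. ∎

**Example 1.** Approximation cannot be improved to exact definability. Consider the following chain, where only $A$ satisfies $a$, only $B$ satisfies $b$, and $Z$ is absorbing.

| From | to $A$ | to $B$ | to $Z$ |
|---|---|---|---|
| $s$ | $x$ | $z$ | $1-x-z$ |
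| $A$ | $0$ | $y$ | $1-y$ |
| $B$ | $0$ | $0$ | $1$ |

From $s$, the pattern $ab$ occurs with probability $xy$. Every hitting probability is one of $0$, $1$, $x$, $y$, $xy+z$, $x+z$. Choose an interior parameter point with $xy=1/4$ at which the last four numbers are irrational. By induction, each formula has a constant truth value at each state near this point. So no formula says that $ab$ occurs with probability at least $1/4$.

### 3.2 Logical equivalence for PCTL(F,G)

The circle construction of [18] rests on the fact that **F** and **G** do not see how a BSCC is wired. We show that, once this is stated in terms of labels, it is the only difference from weak bisimilarity.

**Definition 6 (Collapse).** Let $\Lambda(s)=\{\sigma\in\Sigma\mid h_\sigma(s)>0\}$. A state $s$ is *saturated* if, almost surely from $s$, every label in $\Lambda(s)$ occurs infinitely often. The *collapse* $M^\circ$ arises from $M$ by merging all saturated states with the same set $\Lambda$ into one absorbing state $\langle\Lambda\rangle$, which gets a fresh label of its own. We write $s^\circ$ for the image of $s$.

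Successors of a saturated state are saturated and have the same $\Lambda$. In a finite chain, $s$ is saturated iff every BSCC reachable from $s$ has the label set $\Lambda(s)$.

**Theorem 2.** *Let $s,t$ be states of a countable Markov chain.*

1. *They satisfy the same formulae of the form $\mathbf G_{\rhd q}\psi$ iff $s^\circ\approx t^\circ$.*
2. *We have $s\equiv t$ iff $s^\circ\approx t^\circ$ and $L(s)=L(t)$.*

The formulae in item (1) form the fragment $\mathbf G_q(\mathbf F_q,\mathbf G_q,\vee)$ of [18].

Call the family $(h_\psi(s))_\psi$, indexed by all formulae, the *profile* of $s$. Two states satisfy the same **G**-formulae iff they have the same profile. They satisfy the same formulae iff they have the same profile and the same label. So it suffices to prove (1). We first show that the profile of an unsaturated state determines its label.

**Lemma 5.** *Two states with the same profile and different labels are saturated.*

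*Proof.* Let $Z$ be the set of all states with this profile. Take any $z\in Z$, and choose $z'\in Z$ with $L(z')\ne L(z)$. Fix a formula $\psi$ and a rational $q$ with $0\le q\le h_\psi(z)$. The formula $\phi=L(z')\wedge\mathbf F_{\ge q}\psi$ holds at $z'$, so $h_\phi(z)=h_\phi(z')=1$.

Since $z\not\models\phi$, every successor $z_1$ of $z$ has $h_\phi(z_1)=1$, and therefore $h_\psi(z_1)\ge q$. As $q$ was arbitrary, $h_\psi(z_1)\ge h_\psi(z)$. Since $h_\psi$ is excessive, equality holds for all successors.

Thus $Z$ is closed under successors. For each $\sigma\in\Lambda(z)$, the value $h_\sigma(X_t)$ is then a positive constant along runs from $z$. By Lemma 1(4), $\sigma$ almost surely occurs infinitely often. ∎

*Proof of Theorem 2.* **From bisimilarity to equal profiles.** Fix a weak bisimulation on $M^\circ$. We show by induction on $\psi$ that the truth of $\psi$ at $s$ depends only on $L(s)$ and the class of $s^\circ$, and that $h_\psi(s)$ depends only on that class. Writing formulae with negation and **F**, we only need to derive the second claim from the first.

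Let $U$ consist of the unsaturated $\psi$-states and of those $\langle\Lambda\rangle$ into which some $\psi$-state was merged. By the first claim, $U$ is a union of classes. Also by that claim, the truth of $\psi$ at a saturated state depends only on its label and on $\Lambda$. So a saturated state reaches $\psi$ almost surely if its image is in $U$, and never otherwise. Hence $h_\psi(s)=h_U(s^\circ)$, which depends only on the class of $s^\circ$.

**From equal profiles to bisimilarity.** By the first part, applied to the identity relation, merged states have equal profiles. So "equal profile" is an equivalence on $M^\circ$. We prove that it is a weak bisimulation.

The profile determines $\Lambda(s)$. It also determines whether $s$ is saturated, since this means $s\models\mathbf G_{=1}\mathbf F_{=1}\sigma$ for all $\sigma\in\Lambda(s)$. Thus each $\langle\Lambda\rangle$ forms a class of its own. By Lemma 5, each remaining class $C$ has a constant label, so it is a class of $\equiv$ in $M$.

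Let $s,t\in C$ and $T=T_{S\setminus C}$. Enumerate the formulae that are false on $C$, and let $\phi_n$ be the disjunction of the first $n$. These sets increase to $S\setminus C$. So on every run, $T_{\phi_n}=T$ for all large $n$.

Let $f$ be approximable, excessive in every chain, and $[0,1]$-valued. By Theorem 1 and Lemma 3, the function $r\mapsto\mathbb E_rf(X_{T_{\phi_n}})$ is approximable. By Lemma 2(4), it agrees at $s$ and $t$. Dominated convergence gives
$$\mathbb E_sf(X_T)=\mathbb E_tf(X_T).$$
Apply this to $f=1$ and to $f=1-\exp(-\sum_{i=1}^m\lambda_ih_{\psi_i})$ with $\lambda_i\ge0$. The latter function is excessive by Jensen's inequality. It follows that the two laws of $(h_{\psi_1}(X_T),\dots,h_{\psi_m}(X_T))$ on $\{T<\infty\}$ have the same Laplace transform, so they are equal.

Now let $\psi_1,\psi_2,\dots$ enumerate all formulae and let $m\to\infty$. Then $X_T$ has any given profile with the same probability from $s$ and from $t$. These are the exit probabilities in $M^\circ$. ∎

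**Corollary 1.** *Suppose $|\Lambda(s)|=1$ for all saturated states $s$. This holds, for instance, if from every state the label almost surely changes only finitely often. Then $\equiv$, weak bisimilarity, and equivalence in next-free PCTL\* coincide.*

*Proof.* The merged sets are closed and have constant labels, so a weak bisimulation on $M^\circ$ pulls back to one on $M$. Thus $\equiv$ implies $\approx$. This implies equivalence in next-free PCTL\*, which in turn implies $\equiv$. ∎

**Corollary 2.** *Let $M$ be finite with rational probabilities, and let $s$ be a state.*

1. *The relation $\equiv$ on $M$ can be computed in polynomial time. So can a smallest chain with a state equivalent to $s$.*
2. *There is a formula that holds at a state $t$ of a countable chain iff $L(t)=L(s)$ and $t^\circ\approx s^\circ$.*

*Proof.* The collapse and its weak bisimilarity can be computed in polynomial time, which gives $\equiv$. Build a chain $M'$ with one state for each unsaturated class, using the exit probabilities as transitions. They sum to one, since all BSCC states are saturated. Replace each $\langle\Lambda\rangle$ by a circle with one state per label in $\Lambda$, entered at an arbitrary point.

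The law of the class sequence is unchanged, so exactly the circle states are saturated in $M'$. By Theorem 2, each state of $M$ is equivalent to its counterpart in $M'$, and distinct states of $M'$ are inequivalent. Keep the states $c_1,\dots,c_m$ reachable from the counterpart $c_1$ of $s$. Choose pairwise contradictory formulae $\chi_i$ such that $c_i\models\chi_i$ and $\chi_i$ implies $L(c_i)$. A state equivalent to $s$ satisfies every $\mathbf F_{>0}\chi_i$, so its chain has at least $m$ states. This proves (1).

For $J\subseteq\{1,\dots,m\}$, let $q_{i,J}\in\mathbb Q$ be the probability of reaching $\{c_j\mid j\in J\}$ from $c_i$. Writing $\mathbf F_{=q}\psi$ for $\mathbf F_{\ge q}\psi\wedge\neg\mathbf F_{>q}\psi$, consider
$$\chi_1\wedge\mathbf G_{=1}\bigvee_i\Big(\chi_i\wedge\bigwedge_J\mathbf F_{=q_{i,J}}\bigvee_{j\in J}\chi_j\Big).$$
It holds at $s$. In any model, induction on formulae shows that a reachable $\chi_i$-state is equivalent to $c_i$. So the formula defines the class of $s$ under $\equiv$, and Theorem 2 gives (2). ∎

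In particular, take any finite non-bottom component with rational probabilities and give its states private labels. They are unsaturated, so one formula prescribes the component, including its probabilities, up to weak bisimilarity.

**Example 2.** Quantitative bounds are essential for Theorem 2. In Example 1, take $x=y=1/2$ and compare $z=0$ with $z=1/4$. The same hitting probabilities equal $0$ in both chains, and the same ones equal $1$. So formulae with bounds $0$ and $1$ cannot distinguish them, although $\neg a\,\mathbf U_{>0}\,b$ does.

Quantitative **G**-operators are essential too. In the same graph, label $s$ and $A$ by $\emptyset$, $B$ by $\{b\}$, and $Z$ by $\{c\}$. Put $y=1/4$, and take two roots $s,s'$ with $(x,z)=(1/5,9/20)$ and $(2/5,2/5)$. Both reach $B$ with probability $1/2$. They are separated by $\mathbf F_{\ge2/5}(\neg c\wedge\mathbf G_{\ge3/4}\neg b)$.

However, they agree on the fragment $\mathbf F_q,\mathbf G_1,\vee$ of [18], where **G** occurs only as $\mathbf G_{=1}$. One proves this by induction, together with the claim that each formula of that fragment true at $A$ is true at both roots. For $\mathbf F$, a target that excludes the roots also excludes $A$. Its hitting probabilities at $s,s',A$ are thus all $0$, all $1$, or $1/2,1/2,1/4$. For $\mathbf G_{=1}\psi$, the condition at all three states is that $\psi$ holds at $A,B,Z$.

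### 3.3 Elimination of until and release

Corollary 1 compares two states at a time. This section gives a translation that works for a whole class of chains at once.

**Definition 7.** Let $\mathit{ch}(s)\in[0,\infty]$ be the expected number of times $t$ with $L(X_t)\ne L(X_{t+1})$ on runs from $s$.

**Theorem 3.** *For every next-free PCTL\* formula $\phi$ and all $\varepsilon,H>0$, there is a PCTL(**F**,**G**) formula $\chi$ over the same atomic propositions such that*
$$s\models\phi\ \Rightarrow\ s\models\chi\ \Rightarrow\ s\models\phi^{-\varepsilon}$$
*for every state $s$ with $\mathit{ch}(s)\le H$ in every countable Markov chain.*

The hypothesis restricts neither the number of states nor the time between label changes. The truth values of subformulae may still change arbitrarily often.

*Proof sketch.* By induction, we replace each subformula by a continuous function of the label and of finitely many excessive functions. Excessive functions make few large jumps, and by assumption so does the label. Hence, with high probability, a short subsequence of the values describes the whole run up to stuttering and a small error. Such a subsequence is recognised by a Boolean combination of patterns, to which Lemma 4 applies. The full proof is in Appendix A.1.

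### 3.4 Approximable path properties

We now drop the bound on label changes. For a measurable set $W\subseteq\Sigma^\omega$, let $p_W(s)$ be the probability that the label sequence of a run from $s$ lies in $W$.

**Definition 8.** The set $W$ is *piecewise testable up to stuttering* if it is a finite Boolean combination of sets of the forms
$$\sigma\Sigma^\omega,\qquad\Sigma^*\sigma_1\Sigma^*\cdots\Sigma^*\sigma_k\Sigma^\omega\ \text{ with }\sigma_i\ne\sigma_{i+1},\qquad(\Sigma^*\sigma)^\omega.$$

**Theorem 4.** *For measurable $W$, the following are equivalent.*

1. *The function $p_W$ is approximable.*
2. *For some $0<p<q<1$, there is a formula $\chi$ with $p_W\ge q\Rightarrow\chi\Rightarrow p_W>p$ at all states of all countable chains.*
3. *The set $W$ is piecewise testable up to stuttering.*

*For $\omega$-regular $W$, these conditions are decidable.*

*Proof sketch.* Lemma 4 gives (3)⇒(1), and Lemma 2 gives (1)⇒(2). Assume (2), and consider a cycle that is left only with tiny probability. A fixed formula cannot tell where this cycle is usually entered, nor where it is usually left. This yields the two identities in Simon's theorem, from which (3) follows. The full proof is in Appendix A.2.

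**Example 3.** The probability of $\mathbf F(a\wedge\mathbf Fb)\wedge\neg\mathbf F(b\wedge\mathbf Fa)$ is approximable. That of $\neg a\,\mathbf U\,b$ is not, because it depends on where a cycle through $a$ and $b$ is entered. Neither is that of $\mathbf F(a\wedge\mathbf G\neg b)$, which depends on where the cycle is left.

In both cases, the chains of Appendix A.2 can be taken with a constant label after the cycle. They then have finite but unbounded values of $\mathit{ch}$. So the formula in Theorem 3 must depend on $H$.

## 4 Discussion, Conclusion, and Future Work

The operators **F** and **G** do not mention the order of events, yet nested quantitative bounds recover it. As far as single states are concerned, the fragment misses only the order of labels in saturated regions. For finite chains, the circle construction of [18] combined with the weak bisimulation quotient is therefore the best reduction that preserves all formulae. A single formula also misses order in regions that are almost recurrent, which is why Theorem 3 needs a bound on label changes and Theorem 4 stops at piecewise testable properties.

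We suggest two problems for further work:

- Determine the formula size and nesting depth needed in Theorems 1 and 3 as functions of $\varepsilon$.
- Characterise the equivalences and preorders of the fragments $\mathbf F_q,\mathbf G_1,\vee$ and $\mathbf F_q,\mathbf G_1$ of [18]. By Example 2, these equivalences are strictly coarser than $\equiv$.

Another direction is Markov decision processes. The proof of Theorem 1 does not carry over directly, because the targets $\psi_1,\dots,\psi_n$ may require different strategies.

## Appendix A Full Proofs

### A.1 Elimination of until and release

Call an approximable state function *tame* if it has the form
$$s\mapsto c\big(L(s),u_1(s),\dots,u_r(s)\big),$$
where $c:\Sigma\times[0,1]^r\to[0,1]$ is continuous and each $u_j$ is a $[0,1]$-valued state function that is excessive in every chain. Distances between vectors are taken in the maximum norm. A finite sequence of vectors is *$\delta$-separated* if consecutive terms are more than $\delta$ apart.

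**Lemma 6.** *Let $f$ be a finite vector of tame functions, and let $\delta,\varepsilon,H>0$. There is $k$ with the following property. Whenever $\mathit{ch}(s)\le H$, with probability at least $1-\varepsilon$ from $s$ the sequence $f(X_0),f(X_1),\dots$ has no $\delta$-separated subsequence of length greater than $k$.*

*Proof.* Let $u_1,\dots,u_r$ be all the excessive functions used in $f$. By uniform continuity, there is $\delta'>0$ such that a change of $f$ by more than $\delta$ requires a label change or a change of some $u_j$ by more than $\delta'$. In the second case, $u_j$ crosses an interval of a fixed finite grid of mesh $\delta'/2$.

So a $\delta$-separated subsequence of length $l$ accounts for at least $l-1$ label changes and crossings. By Lemma 1(3), their expected total is at most $H$ plus a constant depending only on $r$ and $\delta'$. Markov's inequality gives $k$. ∎

**Lemma 7.** *Let $y_1\cdots y_l$ be a longest $\delta$-separated subsequence of an infinite sequence of vectors. Then the sequence splits into $l$ nonempty consecutive blocks, the last one infinite, such that every term of block $j$ is within $4\delta$ of $y_j$.*

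*Proof.* Fix an occurrence of the subsequence, and put $y_j$ in block $j$. By maximality, all terms before $y_1$ are within $\delta$ of $y_1$, and all terms after $y_l$ are within $\delta$ of $y_l$. Likewise, each term between $y_j$ and $y_{j+1}$ is within $\delta$ of one of the two.

If $\|y_j-y_{j+1}\|\le3\delta$, put all these intermediate terms in block $j$. Otherwise, no intermediate term $z$ within $\delta$ of $y_{j+1}$ precedes an intermediate term $z'$ within $\delta$ of $y_j$. Indeed, $y_j\,z\,z'\,y_{j+1}$ would be $\delta$-separated, contradicting maximality. So the terms near $y_j$ come first, and we end block $j$ after them. ∎

*Proof of Theorem 3.* We prove by induction on $\phi$ that for all $\varepsilon,H>0$ there is a tame $f$ such that, at all states with $\mathit{ch}\le H$,
$$\phi\Rightarrow f=1\qquad\text{and}\qquad f>0\Rightarrow\phi^{-\varepsilon}.\tag{$*$}$$
The theorem then follows from Lemma 2(3). For literals we take indicators. For $\wedge$ and $\vee$ we take the minimum and the maximum.

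Let $\phi=\mathbf P_{\rhd q}\Psi(\phi_1,\dots,\phi_m)$, where the $\phi_i$ are the maximal state subformulae of $\Psi$. Put $H'=8H/\varepsilon$ and $\delta=1/10$. Take $f_i$ satisfying $(*)$ for $\phi_i,\varepsilon,H'$, and take simple $g_i$ with $|g_i-f_i|\le\delta/4$. The vector $g=(g_1,\dots,g_m)$ has a finite range $Y$, and each of its values is taken on a set defined by a formula. Hence we can read words over $Y$ as patterns.

Fix $s$ with $\mathit{ch}(s)\le H$. Call a run from $s$ *good* if

- all its states have $\mathit{ch}\le H'$, and
- no $\delta$-separated word over $Y$ of length greater than $k$ occurs on it.

The function $\mathit{ch}$ is excessive, so the first condition fails with probability at most $\varepsilon/8$ by Lemma 1(2). A $\delta$-separated subsequence for $g$ is $\delta/2$-separated for $(f_1,\dots,f_m)$. By Lemma 6, we can therefore choose $k$, independently of the chain and of $s$, so that the second condition fails with probability at most $\varepsilon/8$.

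For a $\delta$-separated word $y=y_1\cdots y_l$ with $1\le l\le k$, let $E_y$ be the event that $y$ occurs and no $\delta$-separated word of length $l+1$ does. This is a Boolean combination of basic events. Every good run belongs to some $E_y$. Let $J_j$ be the set of indices $i$ for which the $i$-th coordinate of $y_j$ is at least $1/2$.

Split a good run in $E_y$ into blocks by Lemma 7. In block $j$, each $f_i$ differs from the $i$-th coordinate of $y_j$ by at most $4\delta+\delta/4<1/2$. So at every state of this block,
$$\phi_i\ \Rightarrow\ f_i=1\ \Rightarrow\ i\in J_j\ \Rightarrow\ f_i>0\ \Rightarrow\ \phi_i^{-\varepsilon}.$$
Let $E$ be the union of those $E_y$ for which $J_1\cdots J_{l-1}J_l^\omega$ satisfies $\Psi$, reading $J_j$ as the set of true arguments. Since $\Psi$ is monotone and invariant under stuttering, on good runs
$$\Psi(\phi_1,\dots,\phi_m)\ \Rightarrow\ E\ \Rightarrow\ \Psi(\phi_1^{-\varepsilon},\dots,\phi_m^{-\varepsilon}).$$
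Good runs have probability at least $1-\varepsilon/4$. Hence $s\models\phi$ implies $\mathbb P_s(E)\ge q-\varepsilon/4$, and $\mathbb P_s(E)>q-\varepsilon/2$ implies $s\models\phi^{-\varepsilon}$.

Let $c:\mathbb R\to[0,1]$ be continuous, equal to $0$ up to $q-\varepsilon/2$, and equal to $1$ from $q-\varepsilon/4$ on. The function $f(s)=c(\mathbb P_s(E))$ is tame by Lemma 4 and satisfies $(*)$. ∎

### A.2 Approximable path properties

A *subword* is a scattered subsequence. We use Simon's theorem in the following form [21, 20].

> Let $\sim$ be a congruence of finite index on $\Sigma^*$, and let $N\ge1$ satisfy $z^N\sim z^{2N}$ for all words $z$. Suppose that $(xy)^Nx\sim(xy)^N\sim y(xy)^N$ for all nonempty words $x,y$. Then there is $k$, computable from the index of $\sim$, such that words with the same subwords of length at most $k$ are $\sim$-equivalent.

The identities are usually stated for possibly empty $x,y$. Those cases follow by taking $x=y$.

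*Proof of Theorem 4.* For (3)⇒(1), split according to the first letter and apply Lemma 4. The implication (1)⇒(2) is Lemma 2(3). Assume (2), and write $\chi$ with negation and **F** only.

**Step 1: single words.** View $w\in\Sigma^\omega$ as a deterministic chain. Then $w\in W$ iff $w\models\chi$. This has three consequences.

(a) Repeating each letter of $w$ a fixed number of times does not change membership in $W$, since the two chains are weakly bisimilar.

(b) Let $u$ be nonempty, and let $z,z'\in B^\omega$ both contain every letter of $B\subseteq\Sigma$ infinitely often. Then $uz\in W$ iff $uz'\in W$. Indeed, the two chains have isomorphic collapses and the same first label, so Theorem 2 applies.

(c) Define $x\sim x'$ if $uxv\in W\Leftrightarrow ux'v\in W$ for all $u\in\Sigma^+$ and $v\in\Sigma^\omega$. This is a congruence, and it has finite index. To see the latter, note that the set of subformulae of $\chi$ true at a position is determined by its letter and by the corresponding set at the next position. So every finite word induces a map on finitely many sets, and words that induce the same map are equivalent.

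**Step 2: the identities.** Choose $N$ with $z^N\sim z^{2N}$ for all $z$. Fix nonempty words $u,x,y$ and an infinite word $v$, and put $e=(xy)^N$. For parameters $\alpha,\beta,\gamma\in(0,1)$, build a chain from a path spelling $u$, a cycle spelling $e$, and an infinite path spelling $v$:

- After $u$, enter the cycle at the start of its last $y$-block with probability $\gamma$, and at its beginning otherwise.
- After the first $x$-block, move to the start of $v$ with probability $\alpha$, and continue on the cycle otherwise.
- At the end of the cycle, move to the start of $v$ with probability $\beta$, and restart the cycle otherwise.

Choose $\delta\in(0,1)$ so that every bound of $\chi$ other than $1$ is less than $1-\delta$. Consider only parameters with $\alpha+\beta<\delta$.

For any state $s$ and any set $U$ of states, $h_U(s)$ is either always $0$, always $1$, or always in $(1-\delta,1)$ as the parameters vary. The only case to check is that $s$ lies before $v$, and $U$ meets the cycle but neither the rest of $u$ nor $v$. The run then visits the whole cycle with probability at least $1-\alpha-\beta$. Moreover, $h_U(s)<1$ iff some path from $s$ to $v$ avoids $U$, which does not depend on the parameters. By induction on subformulae, the truth of $\chi$ at the start of $u$ does not depend on the parameters either.

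Given $i,j\in\{0,1\}$, let $\gamma\to i$, $\alpha+\beta\to0$ and $\alpha/(\alpha+\beta)\to j$. With probability tending to one, the run spells $u\,y^ie^nx^jv$ for some $n\ge1$. Since $e^n\sim e$, the value of $p_W$ tends to $1$ if $u\,y^ie\,x^jv\in W$, and to $0$ otherwise. By (2), these four words are thus all in $W$ or all outside it. As $u$ and $v$ were arbitrary, $ex\sim e\sim ye$. Let $k$ be given by Simon's theorem.

**Step 3: infinite words.** Suppose $w,w'$ have the same first letter $\sigma$, the same set $B$ of recurring letters, and the same stutter-free subwords of length at most $k$. Here *stutter-free* means that adjacent letters differ. Repeat each letter of $w$ and $w'$ exactly $k+1$ times. Write the results as $\sigma xz$ and $\sigma x'z'$ with $z,z'\in B^\omega$, and let $b$ be a word listing $B$. By (a) and (b),
$$w\in W\iff\sigma\,xb^k\,b^\omega\in W,\qquad w'\in W\iff\sigma\,x'b^k\,b^\omega\in W.$$
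A word of length at most $k$ is a subword of $xb^k$ iff it is a subword of $xz$. This holds iff deleting its consecutive repetitions gives a subword of $w$. The same applies to $x'$ and $w'$. So $xb^k$ and $x'b^k$ have the same subwords of length at most $k$. Hence $xb^k\sim x'b^k$, and $w\in W$ iff $w'\in W$.

Thus $W$ is a union of classes of the finite partition given by the first letter, the recurring letters, and the stutter-free subwords of length at most $k$. This proves (3).

**Decidability.** If $W$ is $\omega$-regular, the index of $\sim$ is at most the size of the transition monoid of a deterministic automaton for $W$. This gives a computable bound on $k$. By the proof above, (3) holds iff each class of the corresponding partition is contained in $W$ or disjoint from it. There are finitely many classes and each is $\omega$-regular, so this can be checked. ∎
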